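# The Statistical Limits of Distributionally Robust Covariance Estimators: A Sharp Factor of Three

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yue, Rychener, Kuhn and Nguyen associate a covariance shrinkage estimator with every divergence in a large class. We determine how much can be gained by optimizing over this class. Given $n\ge p$ Gaussian samples in dimension $p$, no divergence and no radius bring the Frobenius risk below $1/3-o(1)$ times that of the sample covariance matrix, even if both are chosen with knowledge of the true covariance. For general $p/n$, the optimal fraction is an explicit function $\rho(p/n)$ with $\rho(0+)=1/2$ and $\rho(1)=1/3$. The bound is non-asymptotic and uniform over all dimensions and covariance matrices. It extends to non-Gaussian data and to all divergences that obey a data processing inequality. We construct a divergence that attains the bound, and we identify, up to closure, all estimates that the framework can produce. Finally, we show that its minimax assumption is independent of its other assumptions. Without it, the same robust model can approximate linear shrinkage and break the bound.

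## 1. Introduction

Let $\xi_1,\dots,\xi_n$ be independent copies of a centered random vector in $\mathbb R^p$ with covariance matrix $\Sigma_0$. The sample covariance matrix $\widehat\Sigma=\frac1n\sum_k\xi_k\xi_k^\top$ is unbiased, but its eigenvalues are too dispersed when $p$ is large. Shrinkage estimators adjust these eigenvalues, either linearly [10] or through a nonlinear map derived from random matrix theory [9, 11]. They are commonly judged by the fraction of the Frobenius risk of $\widehat\Sigma$ that they remove. When $\Sigma_0$ is a multiple of the identity, linear shrinkage can remove almost all of it.

Yue, Rychener, Kuhn and Nguyen [18] derive shrinkage from distributionally robust optimization. Given a divergence $D$ and a radius $\varepsilon$, their estimator $X^\star$ solves

$$\min_{X\in\mathbb S^p_+}\ \sup_{\Sigma\in\mathcal B}\ \operatorname{Tr}[X^2]-2\operatorname{Tr}[\Sigma X],\qquad \mathcal B=\{\Sigma\in\mathbb S^p_+:D(\Sigma,\widehat\Sigma)\le\varepsilon\}.\tag{1}$$

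Under structural assumptions on $D$, they show that $X^\star$ is a nonlinear shrinkage estimator that is consistent for fixed $p$. They verify these assumptions for seven divergences, including the Kullback-Leibler, Wasserstein and Fisher-Rao divergences. Their experiments with $p=0.8n$ show a gain over $\widehat\Sigma$, but the relative error need not decrease with $n$. Since the assumptions admit infinitely many divergences, one may hope that a better geometry would perform much better.

We determine how far such a search can go. Our contributions are the following.

- We prove that every estimator in the framework retains, up to a vanishing error, at least a fraction $\rho(p/n)$ of the risk of $\widehat\Sigma$. No condition is imposed on the spectrum of $\Sigma_0$.
- We construct a divergence that satisfies all assumptions of [18] and attains this fraction with a data-driven radius. For isotropic Gaussian data with $1\ll p\ll n$ it halves the risk, whereas the seven divergences of [18] yield no first-order gain.
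- We prove a converse to the main theorem of [18]. Up to closure, the attainable estimates are exactly the order-preserving reductions of the sample spectrum.
- We construct divergences that satisfy every assumption except the minimax property. Their robust estimators raise small eigenvalues and escape the lower bound.

The closest earlier work is by Chen, Nguyen and Xu [5]. They observe that the estimators of [18] correct only one side of the spectral bias, and they propose a different robust model for this reason. We quantify the cost of one-sidedness. Optimal radii for given divergences are studied in [3, 5], but we know of no earlier risk bound that holds across divergences. The spectral norm of the error matrix $\widehat\Sigma-\Sigma_0$ is known up to constants [8] and to first order [6, 15]. We need a different feature of this matrix, namely how its squared Frobenius norm splits between positive and negative eigenvalues. Our main technical result is that isotropic data make this split asymptotically most uneven.

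**Notation.** We write $\mathbb S^p_+$ for the positive semidefinite cone, $\preceq$ for the associated order, and $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms. For symmetric $S$, the vector $\lambda(S)$ lists the eigenvalues in non-decreasing order, $S=S_+-S_-$ is the decomposition into positive and negative parts, and $|S|=S_++S_-$. We fix a decomposition $\widehat\Sigma=\widehat V\operatorname{Diag}(\hat x)\widehat V^\top$, where $\hat x=\lambda(\widehat\Sigma)$ and $\widehat V$ is orthogonal with columns $\hat v_i$. Finally,

$$Z=\widehat\Sigma-\Sigma_0,\qquad R=\mathbb E\|Z\|_F^2,\qquad T=(\operatorname{Tr}\Sigma_0)^2/n.$$

## 2. Overview of Main Results

The estimators of [18] satisfy $X^\star\preceq\widehat\Sigma$. They can therefore repair the positive part of $Z$ but not the negative part. If $\Sigma_0=I_p$ and $p/n\to c$, the spectrum of $\widehat\Sigma$ follows the Marchenko-Pastur law $\mu_c$, which has mean $1$ and variance $c$ [12]. The negative part then carries the fraction

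$$\rho(c)=\frac1c\int(1-x)_+^2\,\mu_c(\mathrm dx)$$

of the risk. In Appendix A.3 we show that $\rho(c)=(c-1)/c^2$ for $c\ge4$ and that

$$\rho(c)=\frac12-\frac{c^2-2c+2}{\pi c^2}\arcsin\frac{\sqrt c}{2}+\frac{(1-c)(c+6)\sqrt{c(4-c)}}{12\pi c^2}\qquad\text{for }0<c\le4.\tag{2}$$

| $c$ | $0+$ | $0.1$ | $0.5$ | $0.8$ | $1$ | $2$ | $4$ |
|---|---|---|---|---|---|---|---|
| $\rho(c)$ | $1/2$ | $0.446$ | $0.381$ | $0.350$ | $1/3$ | $0.269$ | $3/16$ |

*Table 1. The fraction of the risk that robustification cannot remove.*

This calculation concerns a single covariance matrix. It leaves open whether much larger gains are possible for ill-conditioned matrices, which is where the experiments of [18] favor robust estimators. For general $\Sigma_0$, the spectral law of $Z$ is not explicit and may involve many scales. Our main result shows that the isotropic case is nevertheless the most favorable one.

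**Theorem 1 (Risk barrier, informal).** *For every $\Sigma_0$, every divergence covered by [18] and every radius, the risk of $X^\star$ is at least $(\rho(p/n)-o(1))R$. The function $\rho$ cannot be improved.*

As $R$ is proportional to $1/n$, no such estimator based on $n\ge p$ Gaussian samples outperforms the sample covariance matrix based on $(3+o(1))n$ samples.

## 3. A Risk Barrier for Distributionally Robust Covariance Estimators

Section 3.1 lists the assumptions, Section 3.2 states the lower bound, and Section 3.3 discusses its scope.

### 3.1. Assumptions

The first five assumptions are those of [18], with the same numbering.

**Assumption 1 (Minimax property).** Interchanging minimization and maximization in (1) gives a solvable problem with the same optimal value.

**Assumption 2 (Spectral divergence).** The function $D:\mathbb S^p_+\times\mathbb S^p_+\to[0,\infty]$ vanishes at a point $(X,Y)$ of its domain exactly when $X=Y$. Moreover, the following hold for all orthogonal $V$.

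(a) $D(VXV^\top,VYV^\top)=D(X,Y)$.

(b) $D(\operatorname{Diag}(x),\operatorname{Diag}(y))=\sum_id(x_i,y_i)$ for a *generator* $d(a,b)$ that is continuous in $a$ when $b>0$.

(c) For non-decreasing $x,y\in\mathbb R^p_+$, we have $D(V\operatorname{Diag}(x)V^\top,\operatorname{Diag}(y))\ge\sum_id(x_i,y_i)$. If the left side is finite and $y$ has distinct entries, equality forces $V\operatorname{Diag}(x)V^\top=\operatorname{Diag}(x)$.

In [18] the equality clause is stated for all $y$, but by (a) it cannot hold when $y$ is constant. We therefore impose it for distinct entries only. The results quoted below use only the inequality.

**Assumption 3 (Regular inputs).** We have $d(\hat x_i,\hat x_i)=0$ for all $i$, and $0<\varepsilon<\sum_id(0,\hat x_i)$.

**Assumption 4 (Smoothness and convexity).** For $b>0$, the function $d(\cdot,b)$ is of class $C^2$ on $(0,\infty)$ and convex on $[0,b]$.

**Assumption 5 (Differential inequality).** The generator is of class $C^2$ on $(0,\infty)^2$, and $a\,\partial_a^2d+b\,\partial_a\partial_bd\ge\partial_ad$ for $0<a<b$.

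We call $(D,\varepsilon)$ *regular* if Assumptions 1–4 hold. For regular pairs, [18, Theorem 1 and Appendix A] shows that $X^\star=\widehat V\operatorname{Diag}(x^\star)\widehat V^\top$, where $x^\star$ is the unique point of minimum norm in

$$\mathcal K=\Big\{x\in\mathbb R^p_+:\sum_id(x_i,\hat x_i)\le\varepsilon\Big\}.$$

Moreover, $x_i^\star=s(\gamma^\star,\hat x_i)$. Here $s(\gamma,0)=0$, and for $b>0$ the *eigenvalue map* $s(\gamma,b)$ is the unique root $a\in(0,b)$ of

$$2a+\gamma\,\partial_ad(a,b)=0.\tag{3}$$

It increases with $\gamma$, and $\gamma^\star$ is the unique positive solution of $\sum_id(s(\gamma,\hat x_i),\hat x_i)=\varepsilon$. In particular, every $\gamma^\star>0$ is produced by some radius. Under Assumption 5, the ratio $s(\gamma,b)/b$ is non-increasing in $b$ [18, Lemma 1].

Our lower bound also covers a second class of divergences, which need not be convex, be spectral or have the minimax property.

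**Definition 1 (Monotone divergence).** Set $P_i=I_p-\hat v_i\hat v_i^\top$ and $\Phi_i(\Sigma)=P_i\Sigma P_i+\hat x_i\hat v_i\hat v_i^\top$. We call $D$ *monotone* if it satisfies Assumption 2(a), if $D(\widehat\Sigma,\widehat\Sigma)=0$, and if $D(\Phi_i(\Sigma),\widehat\Sigma)\le D(\Sigma,\widehat\Sigma)$ for all $\Sigma$ and $i$.

The map $\Phi_i$ describes the replacement of one coordinate by independent Gaussian noise, and it fixes $\widehat\Sigma$. Thus, every divergence between centered Gaussian distributions that obeys the data processing inequality is monotone. This includes all $f$-divergences and Rényi divergences. Wasserstein distances of any order and orthogonally invariant norms of the form $\|\!|\Sigma-\widehat\Sigma|\!\|$ that contract under compressions, such as the Schatten norms, are monotone as well.

The last assumption concerns the data.

**Assumption 6 (Concentration of quadratic forms).** We have $\xi_k=\Sigma_0^{1/2}\zeta_k$, where the $\zeta_k$ are independent copies of a centered vector $\zeta$ with covariance $I_p$, and

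$$\mathbb E\big|\zeta^\top A\zeta-\operatorname{Tr}A\big|^3\le\kappa^3\|A\|_F^3\qquad\text{for all symmetric }A.$$

This holds with a dimension-free $\kappa$ if $\zeta$ has independent coordinates with bounded sixth moments [2, Lemma B.26]. From now on, $C$ denotes constants that depend only on $\kappa$, and $\alpha\in(0,1/4]$ is an absolute constant, which we do not optimize.

### 3.2. The Lower Bound

**Theorem 1 (Risk barrier, formal).** *Let Assumption 6 hold, and let $X^\star$ solve (1), where $(D,\varepsilon)$ is regular or $D$ is monotone. The divergence and the radius may depend on the data and on $\Sigma_0$. Then, for all $n$, $p$ and $\Sigma_0\in\mathbb S^p_+$,*

$$\mathbb E\|X^\star-\Sigma_0\|_F^2\ \ge\ \rho(p/n)\,R-Cn^{-\alpha}\,T.$$

*The function $\rho$ is non-increasing, with $\rho(0+)=1/2$ and $\rho(1)=1/3$.*

To interpret the remainder, note that $nR=\mathbb E\|\xi_1\|_2^4-\|\Sigma_0\|_F^2$. Hence $T\le R$ for Gaussian data, and $T\le2R$ for any distribution with $\operatorname{Tr}\Sigma_0\ge2\|\Sigma_0\|$. In both cases, the risk ratio is at least $\rho(p/n)-Cn^{-\alpha}$.

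The proof rests on two propositions. The first is deterministic.

**Proposition 1 (One-sidedness).** *If $(D,\varepsilon)$ is regular or $D$ is monotone, then $X^\star\preceq\widehat\Sigma$. Every $X\preceq\widehat\Sigma$ satisfies $\|X-\Sigma_0\|_F\ge\|Z_-\|_F$.*

The second is the extremal property of isotropic data.

**Proposition 2 (Sign asymmetry of the estimation error).** *Let Assumption 6 hold, and set $\Delta=\mathbb E\|Z_+\|_F^2-\mathbb E\|Z_-\|_F^2$.*

*(i) We have $-Cn^{-\alpha}T\le\Delta\le(1-2\rho(p/n))\min\{R,T\}+Cn^{-\alpha}T$.*

*(ii) If $\Sigma_0$ is a multiple of $I_p$, then $|\Delta-(1-2\rho(p/n))T|\le Cn^{-\alpha}T$.*

*(iii) The function $\rho$ is non-increasing, and $\rho(0+)=1/2$.*

Since $\mathbb E\|Z_-\|_F^2=(R-\Delta)/2$, Theorem 1 follows from these propositions and (2).

To prove Proposition 2, we write $\Delta$ as a positive mixture of the statistics $-\mathbb E\operatorname{Tr}\arctan(Z/y)$ for $y>0$. We then move the covariance from a multiple of the identity to $\Sigma_0$, keeping its trace fixed. Up to a small error, the derivative of each statistic is a product of two factors. The sign of one is fixed by a self-consistent resolvent equation, and the sign of the other by the ordering of the eigenvalues. The equation never has to be solved for general $\Sigma_0$.

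### 3.3. Scope of the Lower Bound

For Gaussian data with $p=O(n)$, the risk of $X^\star$ can vanish under a given normalization only if the risk of $\widehat\Sigma$ does. Thus, no choice of divergence yields mean-square consistency in a regime of this kind where the sample covariance matrix lacks it.

The left inequality in Proposition 2(i) gives a companion bound. Every estimator $X\succeq\widehat\Sigma$ has risk at least $\mathbb E\|Z_+\|_F^2\ge R/2-Cn^{-\alpha}T$. This applies to the inverse of the robust precision matrix estimator of [13].

Some condition like Assumption 6 is needed. Let $\Sigma_0=I_p$ and $\zeta=\sqrt k\,\beta g$, where $g$ is standard Gaussian and $\beta$ is an independent Bernoulli variable with mean $1/k$. Then $R\ge kp^2/n$, whereas the zero matrix, a limit of robust estimators, has loss $p$.

Finally, Theorem 1 concerns ambiguity sets centered at the sample covariance matrix. It does not cover other centers, rescalings of $X^\star$ or the model of [5].

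## 4. A Gallery of Extremal Divergences

We now show that the lower bound is sharp, describe all attainable estimates, and examine the minimax property.

### 4.1. The Power Divergence Shrinkage Estimator

Fix an integer $N\ge1$ and a smooth function $f:(0,\infty)\to(0,\infty)$ with $0\le bf'(b)\le Nf(b)$. Define

$$d(a,b)=f(b)\Big(\frac{a^{N+1}}{(N+1)b^N}-a+\frac{Nb}{N+1}\Big)\qquad\text{for }b>0,$$

and set $d(0,0)=0$ and $d(a,0)=\infty$ for $a>0$. If $X$ and $Y$ have orthonormal eigenpairs $(x_i,u_i)$ and $(y_j,v_j)$, put

$$D_{f,N}(X,Y)=\sum_{i,j}(u_i^\top v_j)^2\,d(x_i,y_j),\tag{4}$$

with $0\cdot\infty=0$. This way of lifting a scalar function to matrices comes from Petz's quasi-entropies [14]. For $f\equiv1$ we obtain a multiple of a matrix alpha-divergence [1], and $2D_{1,1}$ is the weighted quadratic divergence of [18].

**Proposition 3 (Validation of assumptions).** *The divergence $D_{f,N}$ satisfies Assumptions 2 and 4. It satisfies Assumption 1 whenever Assumption 3 holds, and it satisfies Assumption 5 if $bf'(b)\le f(b)$ for all $b$. For $N\ge3$ and $b,\gamma>0$,*

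$$1-\frac{\log N}{N}\le\frac{s(\gamma,b)}{\min\{b,\gamma f(b)/2\}}\le1.\tag{5}$$

For $f\equiv1$ and large $N$, the estimator thus clips the large eigenvalues and barely moves the small ones.

**Theorem 2 (Sharpness).** *Let Assumption 6 hold with $\Sigma_0=\sigma I_p$ for an unknown $\sigma>0$, and let $n\ge3$. Use the divergence $D_{1,n}$ and the radius for which $\gamma^\star=2\operatorname{Tr}[\widehat\Sigma]/p$, setting $X^\star=0$ if $\widehat\Sigma=0$. Then $|R-T|\le CT/p$ and*

$$\mathbb E\|X^\star-\Sigma_0\|_F^2\le\rho(p/n)\,R+C(n^{-\alpha}+p^{-1})\,T.$$

Hence $\rho$ is the optimal function in Theorem 1, even under Assumption 5. The next result explains why the exponent $N$ should grow with the problem size. It applies to all seven divergences in [18, Table 1].

**Proposition 4 (Fixed smooth generators).** *Let $d$ be a fixed generator of class $C^2$ near $(1,1)$ with $\partial_a^2d(1,1)>0$. Let the data be Gaussian with $\Sigma_0=I_p$, where $p\to\infty$ and $p/n\to0$. For any regular pairs with generator $d$, possibly data-dependent, we have $\liminf\mathbb E\|X^\star-I_p\|_F^2/R\ge1$.*

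### 4.2. The Set of All Robust Estimates

Define the polytopes

$$\begin{aligned}\mathcal C&=\{x\in\mathbb R^p:0\le x\le\hat x,\ \ x_i\le x_j\text{ whenever }\hat x_i\le\hat x_j\},\\ \mathcal C'&=\{x\in\mathcal C:x_i\hat x_j\ge x_j\hat x_i\text{ whenever }\hat x_i\le\hat x_j\}.\end{aligned}$$

**Theorem 3 (Range of the framework).** *Fix $\widehat\Sigma\ne0$. The vectors $x^\star$ generated by regular pairs form a dense subset of $\mathcal C$. Those generated by regular pairs that also satisfy Assumption 5 form a dense subset of $\mathcal C'$.*

The best loss on a given dataset is therefore determined by a bounded isotonic regression. With $x_i^\circ=\hat v_i^\top\Sigma_0\hat v_i$,

$$\inf_{(D,\varepsilon)\text{ regular}}\|X^\star-\Sigma_0\|_F^2=\big(\|\Sigma_0\|_F^2-\|x^\circ\|_2^2\big)+\min_{x\in\mathcal C}\|x-x^\circ\|_2^2.$$

The first term is the loss of the shrinkage oracle of [9], and the second is the exact excess loss of the framework.

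### 4.3. Divergences without the Minimax Property

Assumption 1 holds for all examples in [18], including the non-convex ones, so one might expect it to follow from the other assumptions. It does not. Recall that $x$ is *majorized* by $\hat x$ if it is a convex combination of permutations of $\hat x$.

**Theorem 4 (Independence of the minimax property).** *Suppose that $\hat x$ and $x\ne\hat x$ have strictly increasing entries and that $x$ is majorized by $\hat x$. For every $\eta>0$ there are a continuous divergence with generator $(a-b)^2$ and a radius such that Assumptions 2–5 hold and*

$$\|X^\star-\widehat V\operatorname{Diag}(x)\widehat V^\top\|_F\le\eta.$$

*For small $\eta$, we have $X^\star\not\preceq\widehat\Sigma$, and Assumption 1 fails.*

The theorem applies to the linear shrinkage estimators $(1-w)\widehat\Sigma+w\,p^{-1}\operatorname{Tr}[\widehat\Sigma]I_p$ with $0<w<1$. For isotropic Gaussian data with $n\ge p\ge2$, their risk ratio tends to $2/(p^2+p)$ as $w\to1$. Assumption 1 can therefore be removed neither from [18, Theorem 1] nor from the definition of a regular pair in our Theorem 1.

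## References

[1] S. Amari and H. Nagaoka, *Methods of Information Geometry*, AMS, 2000.

[2] Z. Bai and J. W. Silverstein, *Spectral Analysis of Large Dimensional Random Matrices*, 2nd ed., Springer, 2010.

[3] J. Blanchet and N. Si, *Optimal uncertainty size in distributionally robust inverse covariance estimation*, Oper. Res. Lett., 47 (2019).

[4] S. Chatterjee, *A generalization of the Lindeberg principle*, Ann. Probab., 34 (2006).

[5] R. Chen, V. A. Nguyen and H. Xu, *SCOPE: Spectral concentration by distributionally robust joint covariance-precision estimation*, arXiv:2511.14146 (2025).

[6] Q. Han, *Exact spectral norm error of sample covariance*, arXiv:2207.13594 (2022).

[7] A. Horn, *Doubly stochastic matrices and the diagonal of a rotation matrix*, Amer. J. Math., 76 (1954).

[8] V. Koltchinskii and K. Lounici, *Concentration inequalities and moment bounds for sample covariance operators*, Bernoulli, 23 (2017).

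[9] O. Ledoit and S. Péché, *Eigenvectors of some large sample covariance matrix ensembles*, Probab. Theory Related Fields, 151 (2011).

[10] O. Ledoit and M. Wolf, *A well-conditioned estimator for large-dimensional covariance matrices*, J. Multivariate Anal., 88 (2004).

[11] O. Ledoit and M. Wolf, *Analytical nonlinear shrinkage of large-dimensional covariance matrices*, Ann. Statist., 48 (2020).

[12] V. A. Marchenko and L. A. Pastur, *Distribution of eigenvalues for some sets of random matrices*, Math. USSR-Sb., 1 (1967).

[13] V. A. Nguyen, D. Kuhn and P. Mohajerin Esfahani, *Distributionally robust inverse covariance estimation: The Wasserstein shrinkage estimator*, Oper. Res., 70 (2022).

[14] D. Petz, *Quasi-entropies for finite quantum systems*, Rep. Math. Phys., 23 (1986).

[15] M. Stojnic, *Precise sample covariance spectral norm error – an RDT view*, arXiv:2607.14460 (2026).

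[16] A. H. Tchen, *Inequalities for distributions with given marginals*, Ann. Probab., 8 (1980).

[17] M. J. Wainwright, *High-Dimensional Statistics: A Non-Asymptotic Viewpoint*, Cambridge University Press, 2019.

[18] M.-C. Yue, Y. Rychener, D. Kuhn and V. A. Nguyen, *A geometric unification of distributionally robust covariance estimators: Shrinking the spectrum by inflating the ambiguity set*, arXiv:2405.20124 (2024).

# Appendix

Appendix A proves the lower bound, and Appendix B verifies the constructions of Section 4.

## Appendix A. Proof of Theorem 1

### A.1. Proof of Proposition 1

We begin with a standard consequence of the projection theorem.

**Lemma 1 (Minimum norm characterization).** *If $\mathcal B\neq\emptyset$, the unique solution $X^\star$ of (1) is the point of minimum Frobenius norm in the closed convex hull $\mathcal H$ of $\mathcal B$. If $X^\star\in\mathcal B$, then Assumption 1 holds.*

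*Proof.* Let $X^\circ$ be the point of minimum norm in $\mathcal H$. Replacing $\mathcal B$ by $\mathcal H$ does not change the supremum in (1), which is thus at least $\|X-X^\circ\|_F^2-\|X^\circ\|_F^2$. Equality holds at $X=X^\circ$ because $\operatorname{Tr}[\Sigma X^\circ]\ge\|X^\circ\|_F^2$ on $\mathcal H$. The second claim follows because the interchanged problem maximizes $-\|\Sigma\|_F^2$ over $\mathcal B$. ∎

*Proof of Proposition 1.* For regular pairs, $X^\star\preceq\widehat\Sigma$ because $s(\gamma,b)\le b$. Now let $D$ be monotone. Conjugation by the reflection $I_p-2\hat v_i\hat v_i^\top$ preserves $\mathcal H$ and the norm, and hence fixes $X^\star$. As this holds for all $i$, we have $X^\star=\widehat V\operatorname{Diag}(x)\widehat V^\top$ for some $x\ge0$. The affine map $\Phi_i$ sends $\mathcal H$ into itself and replaces $x_i$ by $\hat x_i$. Minimality of the norm gives $x_i\le\hat x_i$.

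If $X\preceq\widehat\Sigma$, then $\Sigma_0-X\succeq-Z$, and so $\lambda_i(\Sigma_0-X)\ge\lambda_i(-Z)$ for all $i$. Squaring and summing over the indices with $\lambda_i(-Z)>0$ proves the last claim. ∎

### A.2. Proof of Proposition 2

In this section the vectors $\zeta_k$ are fixed and the covariance varies. For $\Sigma\in\mathbb S^p_+$ we write $\xi_k=\Sigma^{1/2}\zeta_k$, $\widehat\Sigma=\frac1n\sum_k\xi_k\xi_k^\top$ and $Z=Z(\Sigma)=\widehat\Sigma-\Sigma$. Set $c=p/n$. For $y>0$ and $t\ge0$, define

$$J(y;\Sigma)=-\frac yn\,\mathbb E\operatorname{Tr}\arctan(Z/y),\qquad J_c(y;t)=-cy\int\arctan\frac{t(x-1)}y\,\mu_c(\mathrm dx).$$

Differentiation in $x$ shows that $x|x|=\frac4\pi\int_0^\infty(x-y\arctan(x/y))\,\mathrm dy$, and the integrand has the sign of $x$. Since $\mathbb EZ=0$ and $\int(x-1)|x-1|\,\mu_c(\mathrm dx)=c(1-2\rho(c))$, Fubini's theorem gives

$$\frac1n\mathbb E\operatorname{Tr}[Z|Z|]=\frac4\pi\int_0^\infty J(y;\Sigma)\,\mathrm dy,\qquad(ct)^2(1-2\rho(c))=\frac4\pi\int_0^\infty J_c(y;t)\,\mathrm dy.\tag{6}$$

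Throughout, $z=\mathrm iy$. The function $F(S)=\operatorname{Tr}\arctan(S/y)$ on symmetric matrices has the derivative

$$F'(S)[U]=-\operatorname{Im}\operatorname{Tr}[U(z-S)^{-1}].\tag{7}$$

The first lemma controls small and large $y$ by Lindeberg's replacement method; see [4].

**Lemma 2 (Tail bounds).** *If $\operatorname{Tr}\Sigma\le n$ and $ct\le1$, then $|J(y;\Sigma)|+|J_c(y;t)|\le C\min\{1,y^{-2}\}$.*

*Proof.* First, $|J|\le\frac1n\mathbb E\operatorname{Tr}|Z|\le\frac1n\mathbb E\operatorname{Tr}[\widehat\Sigma+\Sigma]\le2$. Next, set $U_k=(\xi_k\xi_k^\top-\Sigma)/n$ and $S_k=\sum_{l<k}U_l-\sum_{l>k}U_l$. As $F$ is odd, telescoping gives

$$2F(Z)=\sum_{k=1}^n\big(F(S_k+U_k)-F(S_k-U_k)\big).$$

By (7), the third derivative of $F$ in direction $U$ is bounded by $2\|U\|_F^3/y^3$. The $k$-th summand thus differs from $2F'(S_k)[U_k]$ by at most $\|U_k\|_F^3/y^3$. This linear term has mean zero because $U_k$ is centered and independent of $S_k$. Assumption 6 gives $\mathbb E\|U_k\|_F^3\le(2+\kappa)^3$. Hence $|J|\le C/y^2$.

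For $J_c$, apply these bounds to $jn$ Gaussian samples with covariance $tI_{jp}$, let $j\to\infty$, and use the Marchenko-Pastur theorem. ∎

We now fix $L\ge1$, set $K=L^3$, and assume that

$$\Sigma\ne0,\qquad\operatorname{Tr}\Sigma\le n,\qquad\|\Sigma\|\le K,\qquad1/L\le y\le L.\tag{8}$$

The symbol $\mathcal E$ stands for any quantity of modulus at most $CL^an^{-1/2}$, where $a$ is an absolute constant. The next lemma uses the classical leave-one-out method [2]. Its assertion (ii) supplies the sign on which the comparison rests.

**Lemma 3 (Resolvent approximation).** *Assume (8), and set $G=(z-Z)^{-1}$. There is $r\in\mathbb C$ with $\operatorname{Im}r<0$ and $|r|\le L$ such that the following hold for $M=(z-r\Sigma)^{-1}$.*

*(i) $r/(1+r)=\frac1n\operatorname{Tr}[\Sigma M]+\mathcal E$.*

*(ii) $\max\{\operatorname{Re}r,0\}=\mathcal E$.*

*(iii) If $A$ is symmetric, commutes with $\Sigma$, and satisfies $\|A\Sigma\|\le K$ and $\operatorname{Tr}[A^2\Sigma]\le8n$, then $\frac1n\mathbb E\operatorname{Tr}[AZG]=\frac rn\operatorname{Tr}[A\Sigma M]+\mathcal E$.*

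*Proof.* Write $\xi=\xi_1$ and $G_1=(z-Z+\xi\xi^\top/n)^{-1}$. Then $G_1$ is independent of $\xi$, and $\|G\|,\|G_1\|\le1/y$. Define

$$q=\xi^\top G_1\xi/n,\qquad\bar q=\mathbb Eq=\tfrac1n\mathbb E\operatorname{Tr}[\Sigma G_1],\qquad r=\bar q/(1-\bar q).$$

By the spectral theorem, $\bar q=\int(z-x)^{-1}\nu(\mathrm dx)$ for a nonzero positive measure $\nu$ of mass $\operatorname{Tr}\Sigma/n\le1$. Thus $\operatorname{Im}\bar q<0$, and the Cauchy-Schwarz inequality gives $-\operatorname{Im}\bar q\ge y|\bar q|^2$. It follows that $\operatorname{Im}(1/r)=\operatorname{Im}(1/\bar q)\ge y$. Hence $\operatorname{Im}r<0$, $|r|\le1/y$ and $\|M\|\le1/y$.

We first show that $q$ concentrates. Condition on $G_1$, and apply Assumption 6 to the real and imaginary parts of $\Sigma^{1/2}G_1\Sigma^{1/2}$, whose Frobenius norm is at most $\sqrt{Kn}/y$. This gives $\|q-\frac1n\operatorname{Tr}[\Sigma G_1]\|_{L^2}=\mathcal E$. Replacing one sample changes $G_1$ by a matrix of rank at most two, and hence changes $\operatorname{Tr}[\Sigma G_1]$ by at most $4K/y$. By the Efron-Stein inequality, we conclude that $\|q-\bar q\|_{L^2}=\mathcal E$.

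Let $B$ be a deterministic complex matrix with $\|B\Sigma\|\le L^7$ and $\|B\Sigma^{1/2}\|_F\le3L^4\sqrt n$. The resolvent identity gives $(1-q)\xi^\top G=\xi^\top G_1$, and therefore

$$(1-\bar q)\,\xi^\top GB\xi=\xi^\top G_1B\xi+(q-\bar q)\,\xi^\top GB\xi.$$

By exchangeability, $\mathbb E\,\xi^\top GB\xi=\mathbb E\operatorname{Tr}[B\widehat\Sigma G]$. Since $1/(1-\bar q)=1+r$, taking expectations yields

$$\mathbb E\operatorname{Tr}[B(Z-r\Sigma)G]=(1+r)\Big(\mathbb E\big[(q-\bar q)\xi^\top GB\xi\big]+\mathbb E\operatorname{Tr}[B\Sigma(G_1-G)]\Big).$$

The last trace has modulus at most $2L^8$ because $G_1-G$ has rank at most one. Moreover, $|\xi^\top GB\xi|\le L\|\xi\|_2\|B\xi\|_2$. Both $\|\xi\|_2^2$ and $\|B\xi\|_2^2$ are positive semidefinite quadratic forms in $\zeta$, so their $L^2$-norms are at most $1+\kappa$ times their means. Thus $\|\xi^\top GB\xi\|_{L^2}\le CL^5n$, and

$$\tfrac1n\mathbb E\operatorname{Tr}[B(Z-r\Sigma)G]=\mathcal E.\tag{9}$$

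Now note that $G-M=M(Z-r\Sigma)G$. Taking $B=\Sigma M$ in (9) proves (i), because $r/(1+r)=\bar q=\frac1n\mathbb E\operatorname{Tr}[\Sigma G]+\mathcal E$. Taking $B=zAM$ proves (iii), because $ZG-r\Sigma M=z(G-M)$.

For (ii), suppose that $\operatorname{Re}r>0$. Then $\operatorname{Re}(z-r\sigma)\le0$ for all $\sigma\ge0$, so $\operatorname{Re}\operatorname{Tr}[\Sigma M]\le0$. On the other hand,

$$\operatorname{Re}\frac r{1+r}=\frac{\operatorname{Re}r+|r|^2}{|1+r|^2}\ge\frac{\operatorname{Re}r}{(1+L)^2}.$$

Assertion (ii) thus follows from (i). ∎

**Lemma 4 (Comparison with the isotropic case).** *Assume (8), and set $m=\operatorname{Tr}\Sigma/p$. Then*

$$-|\mathcal E|\le J(y;\Sigma)\le J(y;mI_p)+|\mathcal E|\qquad\text{and}\qquad J(y;mI_p)=J_c(y;m)+\mathcal E.$$

*Proof.* Consider a path $\Sigma_\theta=\cos^2\theta\,\Sigma^{(0)}+\sin^2\theta\,\Sigma^{(1)}$, $\theta\in[0,\pi/2]$, with $\Sigma^{(0)}\in\{0,mI_p\}$ and $\Sigma^{(1)}\in\{mI_p,\Sigma\}$. For interior $\theta$, the matrix $\Sigma_\theta$ satisfies (8) and has a constant kernel. In a common eigenbasis, its eigenvalues are $\sigma_i=a_i\cos^2\theta+b_i\sin^2\theta$, and

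$$\dot\sigma_i^2=4(b_i-a_i)^2\sin^2\theta\cos^2\theta\le4(a_i+b_i)\sigma_i.$$

Hence $A=\dot\Sigma_\theta\Sigma_\theta^{-1}$, defined as zero on the kernel, meets the conditions of Lemma 3(iii). Since $Z(\Sigma_\theta)=\Sigma_\theta^{1/2}Z(I_p)\Sigma_\theta^{1/2}$, we have $\dot Z=(AZ+ZA)/2$. As $\|ZG\|\le1$, we may differentiate under the expectation. By (7) and Lemma 3(iii), with $r=r(\theta)$,

$$\frac{\mathrm d}{\mathrm d\theta}J(y;\Sigma_\theta)=\frac yn\sum_i\dot\sigma_i\operatorname{Im}\frac r{z-r\sigma_i}+\mathcal E=-(\operatorname{Re}r)\,W+\mathcal E,\tag{10}$$

where

$$W=\frac1n\sum_i\dot\sigma_i\,\omega(\sigma_i),\qquad\omega(\sigma)=\frac{y^2}{|z-r\sigma|^2}=\frac{y^2}{y^2-2y\sigma\operatorname{Im}r+\sigma^2|r|^2}.$$

Because $\operatorname{Im}r<0$, the function $\omega$ is decreasing on $[0,\infty)$ with values in $(0,1]$. In particular, $|W|\le2$.

On the path from $0$ to $\Sigma$, we have $W\ge0$. By Lemma 3(ii), the derivative (10) is at least $-|\mathcal E|$, which proves the lower bound.

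On the path from $mI_p$ to $\Sigma$, we have $\sum_i\dot\sigma_i=0$, and $\dot\sigma_i$ has the sign of $\sigma_i-m$. Therefore

$$W=\frac1n\sum_i\dot\sigma_i\big(\omega(\sigma_i)-\omega(m)\big)\le0.$$

The derivative is now at most $|\mathcal E|$, which proves the upper bound.

Finally, consider the path $\Sigma_\theta=tI_p$ with $t=m\sin^2\theta$. Lemma 3(i) shows that $\psi(r)=\mathcal E$, where $\psi(u)=tu^2+(ct-z)u+ct$. Set $g=\int(z-t(x-1))^{-1}\mu_c(\mathrm dx)$ and $\tilde r=ctg/(1-ctg)$. The Marchenko-Pastur equation [12] reads $g=(z-t\tilde r)^{-1}$, which implies $\psi(\tilde r)=0$. Also, $\operatorname{Im}\tilde r<0$. In the factorization

$$\psi(r)-\psi(\tilde r)=(r-\tilde r)\big(t(r+\tilde r)+ct-z\big),$$

the second factor thus has imaginary part at most $-y$. Hence $r-\tilde r=\mathcal E$. Direct differentiation gives

$$\frac{\mathrm d}{\mathrm d\theta}J_c(y;t)=\frac{cy\dot t}{t}\operatorname{Im}(zg-1)=cy\,\dot t\,\operatorname{Im}\frac{\tilde r}{z-t\tilde r}.$$

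This differs from (10) by at most $c\dot t\,|r-\tilde r|+|\mathcal E|$, and $0\le c\dot t\le cm\le1$. Integration over $\theta$ completes the proof. ∎

*Proof of Proposition 2.* We first record that

$$0\le1-2\rho(c)\le Cc^{1/3}.\tag{11}$$

Indeed, fix $y$ and a sufficiently large $L$, and apply Lemma 4 to $jn$ Gaussian samples with covariance $I_{jp}/c$. Letting $j\to\infty$ shows that $J_c(y;1/c)\ge0$. By its definition and Lemma 2, we also have $J_c(y;1/c)\le\min\{\pi cy/2,\,C/y^2\}$. Now (11) follows from (6).

By homogeneity we may assume that $\operatorname{Tr}\Sigma_0=n$, so that $T=n$. Let $P$ project onto the eigenspaces of $\Sigma_0$ with eigenvalues at most $K$. Set $\Sigma'=P\Sigma_0$ and $\tau=\operatorname{Tr}\Sigma'/n\le1$. The matrix $I_p-P$ has rank at most $n/K$. Thus $Z(\Sigma')=PZ(\Sigma_0)P$ differs from $Z(\Sigma_0)$ by a matrix of rank at most $2n/K$. Since $\arctan$ has total variation $\pi$, eigenvalue interlacing gives

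$$|J(y;\Sigma_0)-J(y;\Sigma')|\le2\pi y/K.$$

Together with (6), Lemma 2 and $K=L^3$, this shows that

$$\Big|\frac\Delta n-\frac4\pi\int_{1/L}^LJ(y;\Sigma')\,\mathrm dy\Big|\le\frac CL.\tag{12}$$

We apply Lemma 4 to $\Sigma'$, for which $cm=\tau$; its conclusions are trivial if $\Sigma'=0$. Using Lemma 2 and (6) for $J_c$, we obtain

$$-\frac CL-|\mathcal E|\le\frac\Delta n\le\tau^2(1-2\rho(c))+\frac CL+|\mathcal E|.\tag{13}$$

Choose $L=n^\alpha$ with $\alpha=\min\{1/4,1/(2a+2)\}$. All error terms are then at most $Cn^{-\alpha}$, and $K\le n^{1-\alpha}$. We have $n\tau^2\le T$, and

$$R\ge\mathbb E\|Z(\Sigma')\|_F^2\ge\frac{(\operatorname{Tr}\Sigma')^2-\|\Sigma'\|_F^2}n\ge n\tau^2-K.$$

As $0\le1-2\rho(c)\le1$, assertion (i) follows.

For (ii), we have $\Sigma_0=I_p/c$. If $1/c\le K$, then $\Sigma'=\Sigma_0$, and the claim follows from (12), the last assertion of Lemma 4, Lemma 2 and (6). If $1/c>K$, then $\tau=0$, and both $|\Delta|/n$ and $1-2\rho(c)$ are at most $C/L$ by (13) and (11).

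For (iii), let $p'\le p$, and take $jn$ Gaussian samples in dimension $jp$ whose covariance is a projection of rank $jp'$. Apply (i) in the full space and (ii) on the range of the projection. Letting $j\to\infty$ gives $\rho(p'/n)\ge\rho(p/n)$. The explicit formula for $\rho$ shows that it is continuous, so it is non-increasing. The limit at zero follows from (11). ∎

### A.3. Evaluation of $\rho$

The law $\mu_c$ has an atom of mass $(1-1/c)_+$ at zero. Its continuous part is the image of $\frac2{\pi x}\sin^2\theta\,\mathrm d\theta$ on $[0,\pi]$ under $x=1+c+2\sqrt c\cos\theta$. For $c\ge4$, only the atom lies below $1$, so $\rho(c)=(c-1)/c^2$.

For $c<4$, set $\phi=\arcsin(\sqrt c/2)$. Then $x>1$ exactly when $\theta<\theta_0=\pi/2+\phi$, and

$$c(1-\rho(c))=\frac2\pi\int_0^{\theta_0}\Big(x-2+\frac1x\Big)\sin^2\theta\,\mathrm d\theta.$$

We use the identities

$$\frac{\sin^2\theta}x=\frac12-\frac{\cos\theta}{2\sqrt c}+\frac{1-c}{2c}\,\frac{\mathrm d}{\mathrm d\theta}\arg(1+\sqrt c\,e^{\mathrm i\theta}),\qquad1+\sqrt c\,e^{\mathrm i\theta_0}=e^{2\mathrm i\phi}.$$

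They give

$$\pi c(1-\rho(c))=c\theta_0+\frac{2(1-c)}c\phi+\frac{(c-1)\sqrt c}2\cos\phi+\frac{4\sqrt c}3\cos^3\phi-\frac{\cos\phi}{\sqrt c}.$$

Substituting $\cos\phi=\sqrt{4-c}/2$ yields (2).

## Appendix B. Proofs of Section 4

Both constructions use a classical summation by parts; compare [16]. Let $X$ and $Y$ have non-decreasing eigenvalues $x_i$ and $y_j$ and orthonormal eigenvectors $u_i$ and $v_j$. The matrix $\Pi_{ij}=(u_i^\top v_j)^2$ is doubly stochastic. Given finite numbers $d_{ij}=d(x_i,y_j)$, define for $k,l<p$

$$\delta_{kl}=d_{k,l+1}+d_{k+1,l}-d_{kl}-d_{k+1,l+1},\qquad w_{kl}=\min\{k,l\}-\sum_{i\le k,\,j\le l}\Pi_{ij}\ge0.$$

**Lemma 5 (Rearrangement).** *We have*

$$\sum_{i,j}\Pi_{ij}d_{ij}-\sum_id_{ii}=\sum_{k,l<p}\delta_{kl}w_{kl}.\tag{14}$$

*Suppose that $\delta_{kl}>0$ whenever $x_k<x_{k+1}$ and $y_l<y_{l+1}$. Then (14) is non-negative. If it vanishes and the $y_j$ are distinct, then $X=\sum_ix_iv_iv_i^\top$.*

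*Proof.* To obtain (14), substitute $d_{ij}=d_{ip}+d_{pj}-d_{pp}-\sum_{k\ge i,\,l\ge j}\delta_{kl}$. Non-negativity follows because $\delta_{kl}=0$ when $x_k=x_{k+1}$ or $y_l=y_{l+1}$. In the equality case, $w_{kk}=0$ whenever $x_k<x_{k+1}$. For each such $k$, the vectors $u_1,\dots,u_k$ and $v_1,\dots,v_k$ span the same space, which proves the last claim. ∎

*Proof of Proposition 3.* For $a,b>0$ and $t=a/b$, we have

$$\partial_ad=f(b)(t^N-1),\qquad\partial_a\partial_bd=t^N\Big(f'(b)-\frac{Nf(b)}b\Big)-f'(b)<0.$$

The last inequality holds because both terms are non-positive and cannot vanish together. Thus $d(\cdot,b)$ is smooth and strictly convex, with minimum value $0$ at $b$. This proves Assumption 4. The claim about Assumption 5 follows from

$$a\,\partial_a^2d+b\,\partial_a\partial_bd-\partial_ad=(1-t^N)(f(b)-bf'(b)).$$

Expression (4) depends on the eigenvectors only through the spectral projections, so it is well defined and satisfies Assumptions 2(a) and 2(b). It vanishes exactly when $u_i^\top(X-Y)v_j=(x_i-y_j)u_i^\top v_j=0$ for all $i,j$, that is, when $X=Y$. For invertible $Y$, Assumption 2(c) follows from Lemma 5 because $\partial_a\partial_bd<0$. If $Y$ is singular and (4) is finite, then $X$ vanishes on the kernel of $Y$. The claim then reduces to the restrictions of both matrices to the range of $Y$.

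Now let Assumption 3 hold. The set $\mathcal K$ is nonempty, closed and convex. Let $x$ be its point of minimum norm, and set $X=\widehat V\operatorname{Diag}(x)\widehat V^\top\in\mathcal B$. For any $\Sigma\in\mathcal B$, Jensen's inequality applied to (4) gives $\sum_jd(\hat v_j^\top\Sigma\hat v_j,\hat x_j)\le\varepsilon$. Thus $(\hat v_j^\top\Sigma\hat v_j)_j\in\mathcal K$, which implies $\operatorname{Tr}[\Sigma X]\ge\|X\|_F^2$. Hence $X$ has minimum norm in the closed convex hull of $\mathcal B$, and Lemma 1 yields Assumption 1.

Finally, set $h=\gamma f(b)/2$. Equation (3) reads $a/h+(a/b)^N=1$. Its left side increases with $a$ and is at least $1$ at $a=\min\{b,h\}$. At $a=(1-\frac{\log N}N)\min\{b,h\}$, it is at most $1-\frac{\log N}N+\frac1N\le1$. This proves (5). ∎

*Proof of Theorem 2.* We have $T=\sigma^2p^2/n$ and $R=\sigma^2(\mathbb E\|\zeta\|_2^4-p)/n$. Assumption 6 gives $p^2\le\mathbb E\|\zeta\|_2^4\le p^2+\kappa^2p$, so $|R-T|\le CT/p$. By Proposition 2(ii),

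$$\mathbb E\|Z_-\|_F^2=(R-\Delta)/2\le\rho(p/n)R+C(n^{-\alpha}+p^{-1})T.$$

Set $\bar\sigma=\operatorname{Tr}[\widehat\Sigma]/p$. By (5), each $x_i^\star$ is within $\bar\sigma\log n/n$ of $\min\{\hat x_i,\bar\sigma\}$. Therefore

$$\|X^\star-\sigma I_p\|_F\le\|Z_-\|_F+\sqrt p\,|\bar\sigma-\sigma|+\sqrt p\,\bar\sigma\,\frac{\log n}n.$$

Since $\mathbb E(\bar\sigma-\sigma)^2\le\kappa^2\sigma^2/(np)$, the last two terms have $L^2$-norm at most $C\sqrt T(p^{-1}+n^{-1/2}\log n)$. The claim follows by squaring, because $R\le CT$ and $\alpha\le1/4$. ∎

*Proof of Proposition 4.* Apply the implicit function theorem to $2ua+\partial_ad(a,b)=0$ at $(u,a,b)=(0,1,1)$. It yields a local $C^1$ solution $a(u,b)$, and $a(0,b)=b$ because $\partial_ad(b,b)=0$. For small $u>0$, we have $\partial_ad(a(u,b),b)<0$, so local strict convexity gives $a(u,b)<b$. Hence $a(u,b)=s(1/u,b)$.

Fix $\eta\in(0,1)$. There are thus $\gamma_0,\delta>0$ such that $\partial_bs(\gamma,b)\ge1-\eta$ for $\gamma\ge\gamma_0$ and $|b-1|\le\delta$. As $s(\gamma_0,1)<1$, we may reduce $\delta$ so that also $s(\gamma_0,b)\le1-\delta$ for $|b-1|\le\delta$.

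Consider the event $\|Z\|\le\delta$. If $\gamma^\star\le\gamma_0$, the loss is at least $p\delta^2\ge\|Z\|_F^2$. If $\gamma^\star>\gamma_0$, then

$$\|X^\star-I_p\|_F^2\ge\frac1{2p}\sum_{i,j}(x_i^\star-x_j^\star)^2\ge(1-\eta)^2\Big(\|Z\|_F^2-\frac{(\operatorname{Tr}Z)^2}p\Big).$$

Here $\mathbb E(\operatorname{Tr}Z)^2/p=2/n=o(R)$, since $R=p(p+1)/n$. The event has probability tending to one [17, Theorem 6.1]. The entries of $Z$ are quadratic polynomials in Gaussian variables, so hypercontractivity and Minkowski's inequality give $\mathbb E\|Z\|_F^4\le81R^2$. The complementary event therefore contributes $o(R)$ to $\mathbb E\|Z\|_F^2$. The limit inferior is thus at least $(1-\eta)^2$, and $\eta$ was arbitrary. ∎

*Proof of Theorem 3.* Let $(D,\varepsilon)$ be regular. The formula $x_i^\star=s(\gamma^\star,\hat x_i)$ gives $0\le x^\star\le\hat x$ and shows that ties are preserved. By Assumption 2(c) with a permutation matrix, the sorted version of $x^\star$ lies in $\mathcal K$. It has the same norm as $x^\star$ and so equals $x^\star$. Thus $x^\star\in\mathcal C$. Under Assumption 5, the monotonicity of $s(\gamma,b)/b$ gives $x^\star\in\mathcal C'$.

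Conversely, fix $x\in\mathcal C$ and $\eta>0$. Interpolate linearly between the points $(\log\hat x_i,\log(x_i+\eta))$ with $\hat x_i>0$, and extend by constants. The slopes lie in an interval $[0,\Lambda]$, where we can take $\Lambda=1$ if $x\in\mathcal C'$. Mollification gives a smooth function $\varphi$ with slopes in the same interval such that $f(b)=\exp\varphi(\log b)$ satisfies $|f(\hat x_i)-x_i|\le2\eta$ whenever $\hat x_i>0$. Note that $0\le bf'(b)\le\Lambda f(b)$.

For $N\ge\max\{\Lambda,3\}$, take $D_{f,N}$ and the radius for which $\gamma^\star=2$. By Proposition 3, this pair is regular, and it satisfies Assumption 5 if $x\in\mathcal C'$. If $\hat x_i=0$, then $x_i^\star=x_i=0$. Otherwise, (5) shows that $x_i^\star\to\min\{\hat x_i,f(\hat x_i)\}$ as $N\to\infty$. This limit is within $2\eta$ of $x_i$. ∎

*Proof of Theorem 4.* We work in the basis $\widehat V$, so that $\widehat\Sigma=\operatorname{Diag}(\hat x)$, and set $X=\operatorname{Diag}(x)$. For a continuous non-decreasing function $g$, define

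$$Q_g(S,Y)=\sum_i\lambda_i(S)\,g(\lambda_i(Y))-\operatorname{Tr}[S\,g(Y)].$$

Identity (14) with $d(a,b)=-ag(b)$ shows that $Q_g\ge0$. It also shows that the zero set of $Q_g$ is the same for all strictly increasing $g$. Moreover,

$$\|S-Y\|_F^2=\|\lambda(S)-\lambda(Y)\|_2^2+2Q_{\mathrm{id}}(S,Y).\tag{15}$$

Choose a strictly increasing Lipschitz function $f:\mathbb R\to\mathbb R$ with $f(\hat x_i)=x_i$ for all $i$. Let $\theta>0$ be so small that $g_\theta(b)=2b-\theta f(b)$ is non-decreasing, and define

$$D_\theta(S,Y)=\|\lambda(S)-\lambda(Y)\|_2^2+\theta\,Q_f(S,Y)+\Big(1-\frac{\|SY-YS\|_F}\theta\Big)_+Q_{g_\theta}(S,Y).$$

This function is continuous, non-negative and orthogonally invariant. By (15), it equals $\|S-Y\|_F^2$ on commuting pairs, so its generator is $(a-b)^2$. If it vanishes, then $\lambda(S)=\lambda(Y)$ and $Q_f=0$. Hence $Q_{\mathrm{id}}=0$, and $S=Y$ by (15). Assumption 2(c) follows from Lemma 5 applied to $Q_f$. Assumptions 4 and 5 are immediate for this generator.

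By the Schur-Horn theorem [7], there is a symmetric matrix $S_0$ with spectrum $\hat x$ and diagonal $x$. It is not diagonal because $x\ne\hat x$ and both vectors are sorted. As $\widehat\Sigma$ has distinct eigenvalues, $S_0$ does not commute with $\widehat\Sigma$. By Lemma 5,

$$r:=Q_f(S_0,\widehat\Sigma)=\hat x^\top x-\|x\|_2^2>0.$$

Set $\varepsilon=\theta r$. For small $\theta$, Assumption 3 holds and $D_\theta(S_0,\widehat\Sigma)=\varepsilon$. All conjugates of $S_0$ by diagonal sign matrices then lie in $\mathcal B$, and their average is $X$. Lemma 1 gives $\|X^\star\|_F\le\|X\|_F$.

On the other hand, every $S\in\mathcal B$ satisfies $\|\lambda(S)-\hat x\|_2\le\sqrt{\theta r}$ and $Q_f(S,\widehat\Sigma)\le r$. Since $X=f(\widehat\Sigma)$,

$$\operatorname{Tr}[SX]=\lambda(S)^\top x-Q_f(S,\widehat\Sigma)\ge\|X\|_F^2-\sqrt{\theta r}\,\|X\|_F.$$

This inequality extends to the closed convex hull of $\mathcal B$, and thus to $X^\star$. Combining the two bounds gives $\|X^\star-X\|_F^2\le2\sqrt{\theta r}\,\|X\|_F$, which is at most $\eta^2$ for small $\theta$.

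Finally, $x$ and $\hat x$ are different vectors with the same sum, so $x_i>\hat x_i$ for some $i$. If $\eta<x_i-\hat x_i$, then $X^\star\not\preceq\widehat\Sigma$. By Proposition 1 the pair $(D_\theta,\varepsilon)$ is not regular, and so Assumption 1 fails. ∎
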